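# Rare Events of Transitory Queues via Cyclic Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Honnappa's large deviations principle (LDP) for the workload of a transitory queue at a fixed job index. The arrival epochs are the order statistics of $n$ independent uniform random variables. The service times are i.i.d., independent of the arrivals, and have some finite exponential moment. The cycle lemma shows that the law of the workload is comparable, up to polynomial factors, to the laws of an explicit continuous function of four block sums. The LDP then follows from Stirling's formula and the one-dimensional Cramér theorem, with no large deviations theory for sample paths. The rate function is a finite-dimensional minimum. We prove that it equals the variational formula of the original theorem, once a sign and a coefficient in that formula are corrected.

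*Keywords:* transitory queue; workload; large deviations; exchangeability; cycle lemma

## 1. Introduction

We revisit the large deviations of the workload in a queue that serves a finite population. The model is the following one, studied in [8, 9].

**Definition 1** ($RS/GI/1$ queue with uniform scattering). Each of $n$ jobs picks its arrival epoch uniformly from $[0,1]$, independently of the others. A single server, initially idle, processes the jobs in order of arrival. The $i$th arrival needs $\nu_i/n$ units of service, where the $\nu_i\ge0$ are i.i.d. and independent of the epochs.

Honnappa [8, Theorem 4.1] gives an LDP for the workload $W^n(t)$ at job index $\lfloor nt\rfloor$, with a rate function expressed as an infimum over paths. The argument there treats the entire offered load path. It combines the Gärtner–Ellis theorem, a projective limit, an extension of Mogulskii's theorem and an exponential equivalence, and then contracts through the reflection map. For the arrivals one can instead invoke the sample path LDP for order statistics of Duffy, Macci and Torrisi [4], but this still rests on an LDP in function space. Della Corte and Mandjes [2] also work in function space, for a model of unpunctual scheduled arrivals.

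The closest work that avoids function spaces is that of Glynn and Honnappa [7, Theorem 6.1]. They find the decay rate of the upper tail of the workload at a fixed clock time. They allow non-uniform arrival densities, and they assume that a tilting equation is solvable. Their proof uses a union bound over the start of the busy period, a standard device in queueing theory [6]. A full LDP also needs lower bounds on the probability that the workload lies near a given value, and that event constrains every partial sum of the offered load.

We handle all these constraints at once by rotating the increments. The tool is the cycle lemma of Dvoretzky and Motzkin [5] and Spitzer [11], which Takács [12] applied extensively to queues. Using a rotation to keep a walk on one side of a line, at polynomial cost, is familiar from branching random walks [10]. Rotating several blocks separately appears in the construction of concave majorants [1]. Our contribution is to use this idea to compare the laws of the workload and of a two-block statistic on every Borel set, which reduces the whole theorem to finite dimensions.

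In Proposition 3.1 we find the large deviations of the offered load summed over two consecutive blocks of jobs. Proposition 4.1 is the comparison by cyclic shifts. Proposition 4.2 identifies the two-block rate function with the infimum over paths. Theorem 4.1 combines these into the workload LDP for every $t\in[0,1]$, assuming only that $\mathbb E e^{\theta\nu_1}<\infty$ for some $\theta>0$. The rate function printed in [8] needs two corrections, which we explain in Section 2. No result of [8] is used in our proofs.

### 1.1. Notation

We write $x^+=\max\{x,0\}$ and use the conventions $\infty\cdot0=0$ and $\inf\emptyset=\infty$. A sequence $\xi_n$ satisfies the *LDP with good rate function* $I$ if $I\ge 0$ has compact level sets and
$$
\limsup_{n}\frac1n\log\mathbb P(\xi_n\in F)\le-\inf_F I,\qquad
\liminf_{n}\frac1n\log\mathbb P(\xi_n\in G)\ge-\inf_G I
$$
for all closed $F$ and open $G$. For random vectors $\xi_n$, with $|\cdot|$ the maximum norm, set
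$$
\overline e_\xi(x)=\lim_{\delta\downarrow0}\limsup_{n}\frac1n\log\mathbb P(|\xi_n-x|<\delta),
$$
and define $\underline e_\xi(x)$ in the same way with $\liminf$.

Let $\bar{\mathcal C}[0,t]$ be the set of continuous non-decreasing functions on $[0,t]$ that vanish at $0$. For such a function $\beta$, we write $\dot\beta$ for its almost everywhere derivative and $\beta^{(s)}(r)=\beta(r)-\int_0^r\dot\beta$ for its singular part, which is non-decreasing.

## 2. Model

Put
$$
\varphi(\theta)=\log\mathbb Ee^{\theta\nu_1},\qquad \mathbb D=\{\theta:\varphi(\theta)<\infty\},\qquad \theta^*=\sup\mathbb D,\qquad \Lambda^*(x)=\sup_{\theta\in\mathbb D}\{\theta x-\varphi(\theta)\}.
$$
Our only assumption on the service times, beyond Definition 1, is that $\theta^*>0$. This covers both the case $\mathbb D=\mathbb R$ and the exponential service times considered in [8].

Let $0=T_{(0)}\le T_{(1)}\le\dots\le T_{(n)}$ be the ordered arrival epochs. Define
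$$
Y_i=\frac{\nu_i}{n}-(T_{(i)}-T_{(i-1)}),\qquad X_j=Y_1+\dots+Y_j,\qquad X_0=0.
$$
The first $n$ spacings are uniformly distributed on the simplex $\{d\in[0,\infty)^n:\sum d_i\le1\}$, so $Y_1,\dots,Y_n$ are exchangeable. The offered load is $X^n(t)=X_{\lfloor nt\rfloor}$. With the reflection map $\Gamma(\psi)(t)=\psi(t)-\inf_{0\le r\le t}\psi(r)$, the workload is
$$
W^n(t)=\Gamma(X^n)(t)=X_k-\min_{0\le i\le k}X_i,\qquad k=\lfloor nt\rfloor. \tag{2.1}
$$
The waiting time of job $\lfloor nt\rfloor$ given by Lindley's recursion has the law of the last expression with $k=\lfloor nt\rfloor-1$. We use only that $k\le n$ and $k/n\to t$, so the proof covers both definitions.

We now describe the rate function. For $p,a\ge0$ let $h(p,a)=p\log(p/a)$, with $h(0,a)=0$ and with $h(p,0)=\infty$ for $p>0$. An arrival path $\alpha$ and a service path $\beta$ in $\bar{\mathcal C}[0,t]$ have costs
$$
\hat\Lambda_t(\alpha)=-\int_0^t\log\dot\alpha(r)\,dr+h\big(1-t,1-\alpha(t)\big),\qquad
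\hat I_t(\beta)=\int_0^t\Lambda^*(\dot\beta(r))\,dr+\theta^*\beta^{(s)}(t),
$$
where $\hat\Lambda_t(\alpha)=\infty$ if $\alpha(t)>1$. The workload rate function is
$$
\tilde J_t(y)=\inf\big\{\hat\Lambda_t(\alpha)+\hat I_t(\beta):\ \alpha,\beta\in\bar{\mathcal C}[0,t],\ \Gamma(\beta-\alpha)(t)=y\big\}. \tag{2.2}
$$

**Remark 2.1.** Formula (2.2) is the rate function of [8, Theorem 4.1] with two corrections. Both are forced by the example $\nu_i\equiv1/4$ with $t>0$, in which $W^n(t)\le t/4$ always.

1. Proposition 4.2 of [8] writes the offered load path as $\alpha-\beta$ instead of $\beta-\alpha$. With that sign, the zero-cost paths $\alpha(r)=r$ and $\beta(r)=r/4$ would make the rate vanish at the impossible value $3t/4$.
2. Lemma 4.3 of [8] gives $\beta^{(s)}(t)$ the coefficient $1$, which is the value of $\theta^*$ for unit exponential service. With that coefficient, adding a large multiple of a Cantor function to $\beta(r)=r/4$ would give finite cost to a workload exceeding $t/4$.

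If $t=0$, then $W^n(0)=0$, while $\tilde J_0$ is zero at $0$ and infinite elsewhere, so the LDP is trivial. From now on we fix $t\in(0,1]$ and take $n$ large enough that $k\ge2$.

## 3. An LDP for the offered load

We cut the first $k$ jobs into two blocks at an index $j=j_n$, where
$$
0<j<k,\qquad j/n\to s\in[0,t].
$$
The statements in this section hold, with the same proofs, when $n$ runs through a subsequence.

### 3.1. The order statistics

The times taken by the two blocks to arrive form the vector
$$
A=(A_1,A_2)=(T_{(j)},\,T_{(k)}-T_{(j)}),
$$
which lies in the triangle $\Delta=\{a\in[0,\infty)^2:a_1+a_2\le1\}$. Write $a_3=1-a_1-a_2$ and $(p_1,p_2,p_3)=(s,t-s,1-t)$.

**Lemma 3.1.** *For every $a\in\Delta$, we have $\overline e_A(a)=\underline e_A(a)=-\sum_{i=1}^3h(p_i,a_i)$.*

*Proof.* The joint density of two uniform order statistics shows that $A$ has density
$$
f_n(a)=c_n\,a_1^{r_1}a_2^{r_2}a_3^{r_3},\qquad c_n=\frac{n!}{r_1!\,r_2!\,r_3!},\qquad (r_1,r_2,r_3)=(j-1,\,k-j-1,\,n-k).
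$$
Since $r_i/n\to p_i$, Stirling's formula gives $c_n^{1/n}\to\prod_{i:p_i>0}p_i^{-p_i}$. The function
$$
g(a)=\prod_{i:p_i>0}(a_i/p_i)^{p_i}=\exp\Big(-\sum_{i=1}^3 h(p_i,a_i)\Big)
$$
is continuous on $\Delta$. Bounding the factors $a_i^{r_i}$ with $p_i=0$ by $1$ gives $f_n^{1/n}\le g+o(1)$ uniformly on $\Delta$. Moreover, $f_n^{1/n}\to g$ uniformly on compact subsets of the interior of $\Delta$.

Every neighborhood $U$ of $a$ in $\Delta$ contains a closed disc lying in that interior. Hence all limit points of $\mathbb P(A\in U)^{1/n}$ lie between $\inf_U g$ and $\sup_U g$. Now shrink $U$ to $a$. $\square$

### 3.2. The two-block offered load

For $p,b\ge0$ define
$$
L(p,b)=\sup_{\theta\in\mathbb D}\{\theta b-p\varphi(\theta)\}=
\begin{cases}p\,\Lambda^*(b/p),&p>0,\\ \theta^*b,&p=0.\end{cases}
$$
We use the lower bound in Cramér's theorem [3, Theorem 2.2.3]: for every open $G\subset\mathbb R$, the sample means $\bar\nu_r=r^{-1}\sum_{i\le r}\nu_i$ satisfy
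$$
\liminf_{r\to\infty} r^{-1}\log\mathbb P(\bar\nu_r\in G)\ge-\inf_G\Lambda^*.
$$

**Lemma 3.2.** *Let $B=n^{-1}\sum_{i\le r}\nu_i$, where $r=r_n\le n$ and $r/n\to p$. For every $b\ge0$ we have $\overline e_B(b)\le-L(p,b)$. If $p>0$, then also $\underline e_B(b)\ge-L(p,b)$.*

*Proof.* For $\theta\in\mathbb D$, Markov's inequality gives
$$
\mathbb P(|B-b|<\delta)\le\exp\{-n\theta b+n|\theta|\delta+r\varphi(\theta)\},
$$
which proves the first claim. If $p>0$, then for large $n$ the event $\{|B-b|<\delta\}$ contains $\{|\bar\nu_r-b/p|<\delta/2\}$. Cramér's lower bound proves the second claim. $\square$

A *block* is a triple $u=(p,a,b)\in[0,\infty)^3$. It represents a fraction $p$ of the population that takes time $a$ to arrive and brings work $b$. Its cost is
$$
\ell(u)=h(p,a)+L(p,b).
$$
Note that $h(p,a)=\sup_{\lambda>0}\{p(1+\log\lambda)-\lambda a\}$. Thus $h$ and $L$ are suprema of linear functions. It follows that $h$, $L$ and $\ell$ are lower semicontinuous, subadditive and positively homogeneous.

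Let $\mathcal Z$ be the closed set of pairs $z=(u_1,u_2)$ of blocks $u_i=(p_i,a_i,b_i)$ with $p_1+p_2=t$ and $a_1+a_2\le1$. Define
$$
C(z)=\ell(u_1)+\ell(u_2)+h(1-t,\,1-a_1-a_2).
$$
By subadditivity, the three $h$-terms in $C$ add up to at least $h(1,1)=0$. Therefore
$$
C(z)\ge\theta(b_1+b_2)-t\varphi(\theta)\qquad\text{for all }\theta\in\mathbb D. \tag{3.1}
$$
Taking $\theta=0$ shows that $C\ge0$. Taking $\theta>0$ shows that the level sets of $C$, which are closed, are compact.

Finally, let $B_1=n^{-1}\sum_{i\le j}\nu_i$ and $B_2=n^{-1}\sum_{j<i\le k}\nu_i$, and set
$$
Z^n=\big((s,A_1,B_1),\,(t-s,A_2,B_2)\big).
$$
This vector takes values in $\mathcal Z_s=\{z\in\mathcal Z:p_1=s\}$.

**Proposition 3.1.** *For every $s\in[0,t]$ and every closed $F\subset\mathcal Z_s$,*
$$
\limsup_n\frac1n\log\mathbb P(Z^n\in F)\le-\inf_F C.
$$
*If $0<s<t$, then for every relatively open $G\subset\mathcal Z_s$,*
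$$
\liminf_n\frac1n\log\mathbb P(Z^n\in G)\ge-\inf_G C.
$$

*Proof.* The variables $A$, $B_1$ and $B_2$ are independent, so the probability of a ball in the maximum norm factorizes. Lemmas 3.1 and 3.2 give $\overline e_Z\le-C$ on $\mathcal Z_s$, and also $\underline e_Z\ge-C$ when $0<s<t$. The second inequality is the bound for open sets. The first gives the bound for compact sets, by covering with finitely many small balls.

For a closed set $F$, apply the compact bound to $F\cap\{b_1+b_2\le M\}$. For a fixed $\theta\in(0,\theta^*)$, the rest of $F$ has probability at most
$$
\mathbb P(B_1+B_2>M)\le e^{-n(\theta M-\varphi(\theta))}.
$$
Let $M\to\infty$. $\square$

## 4. An LDP for the workload

For $z\in\mathcal Z$ let $x_i=b_i-a_i$ be the net load of block $i$, and define the continuous function
$$
w(z)=\max\{0,\ x_2,\ x_1+x_2\}.
$$
This is the final workload when the offered load is linear on each block. Its value at $Z^n$ is
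$$
V_j:=X_k-\min\{0,X_j,X_k\}=w(Z^n).
$$
We first compare $W^n(t)$ with the variables $V_j$. We then show that minimizing $C$ subject to $w=y$ gives $\tilde J_t(y)$.

### 4.1. Comparison by cyclic shifts

**Proposition 4.1.** *For every Borel set $E\subset\mathbb R$,*
$$
\frac1{k^2}\max_{0<j<k}\mathbb P(V_j\in E)\ \le\ \mathbb P(W^n(t)\in E)\ \le\ k\max_{0<j<k}\mathbb P(V_j\in E). \tag{4.1}
$$

*Proof.* We always have $W^n(t)=V_j$ for some $0<j<k$. Indeed, take an index at which $X_0,\dots,X_k$ is minimal, or any $j$ if the minimum is at an endpoint. A union bound gives the right inequality.

For the left inequality we use the cycle lemma: any $r$ real numbers with sum $x$ have a cyclic shift whose partial sums are all at least $\min\{0,x\}$. To see this, subtract $x/r$ from each number, and start the cycle just after an index where the partial sums of the centered numbers are smallest. The centered partial sums of this shift are non-negative. Its $i$th uncentered partial sum is therefore at least $ix/r\ge\min\{0,x\}$.

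Fix $j$, and apply such a shift to each of $(Y_1,\dots,Y_j)$ and $(Y_{j+1},\dots,Y_k)$. The values $X_j$ and $X_k$ do not change. The new walk stays above $\min\{0,X_j\}$ on the first block and above $\min\{X_j,X_k\}$ on the second. Its minimum is thus $\min\{0,X_j,X_k\}$, and its workload is exactly $V_j$.

Hence, on the event $\{V_j\in E\}$, at least one of the $j(k-j)\le k^2$ pairs of cyclic shifts produces a workload in $E$. By exchangeability, each fixed pair does so with probability $\mathbb P(W^n(t)\in E)$. A second union bound completes the proof. $\square$

### 4.2. The rate function

Define
$$
R_t(y)=\inf\{C(z):z\in\mathcal Z,\ w(z)=y\}. \tag{4.2}
$$
Since $C$ has compact level sets and $w$ is continuous, this infimum is attained whenever it is finite. Hence $\{R_t\le c\}=w(\{C\le c\})$ is compact, and $R_t$ is a good rate function.

Call $z$ *proper* if $p_1>0$ and $p_2>0$. A block with $p=0$ represents a jump. The next lemma shows that jumps can be spread out without changing the workload.

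**Lemma 4.1.** *The infimum in (4.2) is unchanged if it is restricted to proper pairs.*

*Proof.* Let $z$ be a pair that is not proper, with $C(z)<\infty$ and $w(z)=y$. We construct proper pairs with the same value of $w$ and with cost at most $C(z)$ plus an arbitrarily small error. None of the constructions increases $a_1+a_2$, so none increases the last term of $C$.

If $x_1\ge0$ or $x_2\le0$, then $y=(x_1+x_2)^+$. Replace both blocks by $(u_1+u_2)/2$. This preserves $w$, and the new blocks together cost $\ell(u_1+u_2)\le\ell(u_1)+\ell(u_2)$.

Otherwise $x_1<0<x_2=y$. If $p_1=0$, replace both blocks by $u_2/2$. This preserves $w$ and removes the cost $\ell(u_1)=\theta^*b_1\ge0$.

If instead $p_2=0$, then $\ell(u_2)=\theta^*b_2\ge\theta^*y$, so $\theta^*$ is finite. For $0<\varepsilon<1$ take
$$
u_1'=(1-\varepsilon)u_1,\qquad u_2'=\varepsilon u_1+(0,0,y+\varepsilon|x_1|).
$$
The new net loads are $(1-\varepsilon)x_1<0$ and $y$, so $w$ is preserved. Moreover,
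$$
\ell(u_1')+\ell(u_2')\le\ell(u_1)+\theta^*(y+\varepsilon|x_1|)\le\ell(u_1)+\ell(u_2)+\varepsilon\theta^*|x_1|.\qquad\square
$$

**Proposition 4.2.** $R_t=\tilde J_t$.

*Proof.* Given a proper $z$, let $\alpha$ and $\beta$ start at $0$ and be linear on $[0,p_1]$ and on $[p_1,t]$, with increments $a_i$ and $b_i$ respectively. Then
$$
\hat\Lambda_t(\alpha)+\hat I_t(\beta)=C(z),\qquad \Gamma(\beta-\alpha)(t)=w(z).
$$
Lemma 4.1 therefore gives $\tilde J_t\le R_t$.

Conversely, let $\alpha,\beta\in\bar{\mathcal C}[0,t]$ have finite cost, with $\Gamma(\beta-\alpha)(t)=y$. Choose $s\in(0,t)$ so that $\beta-\alpha$ attains its minimum at one of $0$, $s$, $t$. Let $Q_1=[0,s]$ and $Q_2=[s,t]$. Let $u_i=(p_i,a_i,b_i)$ consist of the length of $Q_i$ and the increments of $\alpha$ and $\beta$ over $Q_i$. Then $z=(u_1,u_2)\in\mathcal Z$ and $w(z)=y$.

Since $\int_{Q_i}\dot\alpha\le a_i$, Jensen's inequality gives
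$$
h(p_i,a_i)\le-\int_{Q_i}\log\dot\alpha.
$$
Let $\sigma_i\ge0$ be the increment of $\beta^{(s)}$ over $Q_i$. For every $\theta\in\mathbb D$,
$$
\theta b_i-p_i\varphi(\theta)=\int_{Q_i}\big(\theta\dot\beta-\varphi(\theta)\big)+\theta\sigma_i\le\int_{Q_i}\Lambda^*(\dot\beta)+\theta^*\sigma_i,
$$
so the right side also bounds $L(p_i,b_i)$. Adding these inequalities yields $C(z)\le\hat\Lambda_t(\alpha)+\hat I_t(\beta)$. Thus $R_t\le\tilde J_t$. $\square$

### 4.3. The workload LDP

**Theorem 4.1.** *In the queue of Definition 1, suppose that $\mathbb Ee^{\theta\nu_1}<\infty$ for some $\theta>0$. For each $t\in[0,1]$, the sequence $\{W^n(t),\,n\ge1\}$ satisfies the LDP with the good rate function $\tilde J_t$ of (2.2). For $t>0$, this function equals the finite-dimensional minimum $R_t$ of (4.2).*

*Proof.* The case $t=0$ was settled in Section 2. For $t>0$, we know that $R_t$ is good and equals $\tilde J_t$, so only the two bounds remain.

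a) Let $F\subset\mathbb R$ be closed, and let $j_n$ maximize $\mathbb P(V_j\in F)$ over $0<j<k$. Pass to a subsequence along which $n^{-1}\log\mathbb P(W^n(t)\in F)$ tends to its upper limit and $j_n/n$ tends to some $s\in[0,t]$. Apply the right inequality in (4.1), and then Proposition 3.1 with the closed set $\mathcal Z_s\cap w^{-1}(F)$. This gives
$$
\limsup_n\frac1n\log\mathbb P(W^n(t)\in F)\le-\inf_{\mathcal Z_s\cap w^{-1}(F)}C\le-\inf_FR_t.
$$

b) Let $G\subset\mathbb R$ be open, and let $z$ be a proper pair with $w(z)\in G$. Take $s=p_1$ and $j_n=\lfloor ns\rfloor$. Apply the left inequality in (4.1), and then Proposition 3.1 with the relatively open set $\mathcal Z_s\cap w^{-1}(G)$. This gives
$$
\liminf_n\frac1n\log\mathbb P(W^n(t)\in G)\ge-C(z).
$$
By Lemma 4.1, the supremum of the right side over all such $z$ is $-\inf_GR_t$. $\square$

**Remark 4.1.** For $t>0$ the moment assumption cannot be weakened. An LDP with a good rate function gives an $M$ such that $\mathbb P(W^n(t)\ge M)\le e^{-n}$ for all large $n$. Since $W^n(t)\ge\nu_k/n-1$, it follows that $\mathbb P(\nu_1\ge n(M+1))\le e^{-n}$ for all large $n$, and hence $\theta^*>0$. The assumption $\mathbb P(\nu_1>0)=1$ made in [8] is not needed.

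## 5. Conclusions

Under uniform scattering, the large deviations of the workload at a fixed job index are determined by two blocks of jobs. Inequality (4.1) holds for each $n$ and uses only exchangeability. It replaces the sample path LDPs, the interpolation and the continuity of the reflection map. It also explains why paths with two linear pieces suffice in (2.2).

We have not proved an LDP for the entire workload path. We have also not treated non-uniform scattering, which lies outside [8, Theorem 4.1] as well. In that setting the spacings are in general not exchangeable, and Proposition 4.1 does not apply.
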